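# Two-sided asymptotics for the minimum dwell-time of singularly perturbed linear hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study singularly perturbed linear systems with switches, impulses and mode-dependent slow and fast variables, where every mode has Hurwitz slow and fast dynamics. Known results either bound the minimum stabilizing dwell-time $\tau_\varepsilon$ from above or treat a fixed dwell-time as $\varepsilon\to0$. We estimate $\tau_\varepsilon$ from both sides. If the growth factor of the reduced order model crosses $1$ transversally at a dwell-time $\tau_0>0$, then $\tau_0-C\varepsilon\le\tau_\varepsilon\le\tau_0+C\varepsilon^{1/d}$, where $d$ counts the variables that are slow in some mode. Both exponents are optimal. If the reduced model is uniformly exponentially stable without dwell-time, we improve the known bound of order $\varepsilon\ln(1/\varepsilon)$ and give a sign condition under which the new bound is exact up to $\mathcal O(\varepsilon)$. If its jumps are also isometric, we determine $\tau_\varepsilon$ up to $\mathcal O(\varepsilon)$ unless one of finitely many Lyapunov exponents vanishes. If the growth factor without dwell-time is below $1$, we identify $\lim\tau_\varepsilon/\varepsilon$ under a nondegeneracy condition. An example shows that $\tau_\varepsilon/(\varepsilon\ln(1/\varepsilon))$ can be bounded without converging.

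## I. Introduction

Many physical processes combine slow and fast dynamics. If both are exponentially stable, singular perturbation theory gives stability of the whole system when the ratio $\varepsilon$ of the time-scales is small [5]. Discrete events break this principle, since rapid switching can destabilize a system whose slow and fast switched parts are both stable [6]. One therefore imposes a dwell-time between events (see [7] for general hybrid systems), and the question is how long it has to be.

Ben Rejeb, Morărescu, Girard and Daafouz [1] addressed this question for linear systems with switches and impulses. They allow a variable to be slow in one mode and fast in another, as happens in the tail end phase of a hot strip mill. Quadratic Lyapunov functions give them decay rates $\lambda_s,\lambda_f$ for the slow and fast flows and a gain $\gamma_{11}$ for the slow jumps. Their main theorems bound the minimum dwell-time as follows:

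$$
\tau_\varepsilon\le\begin{cases}
\lambda_s^{-1}\ln\gamma_{11}+\mathcal O(\varepsilon),&\gamma_{11}>1,\\
\lambda_f^{-1}\varepsilon\ln(1/\varepsilon)+\mathcal O(\varepsilon),&\gamma_{11}=1,\\
\mathcal O(\varepsilon),&\gamma_{11}<1.
\end{cases}\tag{1}
$$

These bounds depend on the chosen Lyapunov functions and have no matching lower bounds. We work under the same Hurwitz assumption and replace $\gamma_{11}$ by the exact growth factor per event of the reduced order model. Our contributions are the following.

- Suppose this factor crosses $1$ transversally at a dwell-time $\tau_0>0$, which holds for almost every scaling of the jumps that makes the factor exceed $1$ at zero dwell-time. Then $-C\varepsilon\le\tau_\varepsilon-\tau_0\le C\varepsilon^{1/d}$, with optimal exponents. The error is $\mathcal O(\varepsilon)$ if, in addition, the reduced solutions at dwell-time $\tau_0$ are uniformly bounded (Theorem 4).
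- Suppose the reduced model is uniformly exponentially stable without dwell-time, as it is when $\gamma_{11}\le1$. Then
$$\tau_\varepsilon\le\frac\varepsilon\beta\Big(\ln\frac1\varepsilon+(m-2)\ln\ln\frac1\varepsilon\Big)+\mathcal O(\varepsilon),$$
where $\beta,m$ describe the decay of the fast transients that return to the slow state. This is strictly below the second line of (1). It is an equality under a sign condition (Theorem 6).
- For isometric slow jumps, finitely many $\varepsilon$-independent Lyapunov exponents decide whether the logarithm is present and give its coefficient, provided the first is negative and none is zero (Theorem 7).
- If the factor is below $1$ without dwell-time, we obtain the limit of $\tau_\varepsilon/\varepsilon$, except for at most countably many scalings of the jumps (Theorem 8).

The closest later work is by Haidar, Chitour, Daafouz, Mason and Sigalotti [2], building on [3], [4]. For each fixed positive dwell-time, they prove that the maximal Lyapunov exponent converges to that of the reduced model. For zero dwell-time, they bound it through auxiliary systems. These statements give no rate and do not locate a threshold that shrinks with $\varepsilon$.

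Our main tool is the joint spectral radius. It is locally Lipschitz on irreducible sets [8]. Pointwise Hölder bounds are proved in [9], and a uniform bound with exponent $1/n$ in dimension $n$ is proved in [10]. Applied to our problem, the last result gives an error $\mathcal O(\varepsilon^{1/n})$ on the growth factor. For $n\ge2$, this is too coarse for our lower bound and for the logarithmic regime.

Section II states the problem and Section III collects the tools. Section IV contains the main results, and Section V tests their sharpness on examples. The longer proofs are in the Appendix.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\|\cdot\|_v$ for the operator norm induced by a norm $v$. For a bounded set $\mathcal A$ of square matrices, $\mathcal A^k$ is the set of products of $k$ of its elements and $\|\mathcal A\|=\sup_{A\in\mathcal A}\|A\|$. The joint spectral radius is $\hat\rho(\mathcal A)=\lim_k\|\mathcal A^k\|^{1/k}$. The positive constants $c,C$ may change from line to line and depend neither on $\varepsilon$ nor on the switching signal. We write $f\asymp g$ if $cg\le f\le Cg$. All statements concern sufficiently small $\varepsilon>0$.

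## II. Problem formulation

Let $\mathcal I=\{1,\dots,n_I\}$ and let $\mathcal J$ be a finite set. As in [1], we consider the system on $\mathbb R^n$

$$
D^{\sigma_k}\dot X(t)=A^{\sigma_k}X(t),\quad t\in[t_k,t_{k+1}),\qquad X(t_{k+1})=J^{\nu_{k+1}}X(t_{k+1}^-).\tag{2}
$$

Here $\sigma_k\in\mathcal I$ and $\nu_k\in\mathcal J$ are arbitrary, and $0=t_0<t_1<\cdots$ is unbounded. Each $D^i$ is diagonal. Its entries $1$ mark the slow variables of mode $i$ and its entries $\varepsilon$ mark the fast ones. Both kinds occur in each mode. We denote by $d$ the number of coordinates of $X$ that are slow in at least one mode.

We call (2) *stable with dwell-time $\tau$* if it is globally asymptotically stable for every signal whose intervals $\theta_k=t_{k+1}-t_k$ are all at least $\tau$. The *minimum dwell-time* $\tau_\varepsilon$ is the infimum of such $\tau>0$.

### A. Change of variable

In mode $i$, the slow and fast variables obey $\dot x=A^i_{11}x+A^i_{12}z$ and $\varepsilon\dot z=A^i_{21}x+A^i_{22}z$. The following hypothesis of [1] holds throughout.

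**Assumption 1.** For every $i$, the matrices $A^i_{22}$ and $A^i_0=A^i_{11}-A^i_{12}(A^i_{22})^{-1}A^i_{21}$ are Hurwitz.

Set $y=z+(A_{22}^i)^{-1}A^i_{21}x$ and write $(x,y)=U_iX$. Then

$$
\dot x=A_0^ix+B_1^iy,\qquad \dot y=\varepsilon^{-1}A^i_{22}y+B^i_2x+B^i_3y,\tag{3}
$$

where $U_i,B^i_1,B^i_2,B^i_3$ do not depend on $\varepsilon$. A *transition* $e=(i,j,i')$ leaves mode $i$, applies $J^j$ and enters mode $i'$. It acts on $(x,y)$ by

$$
U_{i'}J^jU_i^{-1}=\begin{pmatrix}R^e_{11}&R^e_{12}\\R^e_{21}&R^e_{22}\end{pmatrix}.
$$

The *reduced order model* has flows $\dot x=A^i_0x$ and jumps $x^+=R^e_{11}x$.

### B. Growth factors

Let $\Phi^\varepsilon_i(t)=\exp(t(D^i)^{-1}A^i)$, and define

$$
\Phi^0_i(t)=U_i^{-1}\begin{pmatrix}e^{A^i_0t}&0\\0&0\end{pmatrix}U_i,\qquad
F_i(u)=U_i^{-1}\begin{pmatrix}0&0\\0&e^{A^i_{22}u}\end{pmatrix}U_i,\qquad \Pi_i=\Phi_i^0(0).
$$

For $\varepsilon\ge0$ and $\tau\ge0$, put

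$$
\mathcal G_\varepsilon(\tau)=\{J^j\Phi^\varepsilon_i(t):\ i\in\mathcal I,\ j\in\mathcal J,\ t\ge\tau\},\qquad \rho_\varepsilon(\tau)=\hat\rho(\mathcal G_\varepsilon(\tau)).
$$

Up to bounded outer factors, products of elements of $\mathcal G_0(\tau)$ are the transition matrices of the reduced model. We set $\tau_0=\inf\{\tau\ge0:\rho_0(\tau)<1\}$.

In [1], one chooses matrices $Q^i>0$ with $(A_0^i)^\top Q^i+Q^iA^i_0\le-2\lambda_sQ^i$ and sets $\gamma_{11}=\max_e\|(Q^{i'})^{1/2}R_{11}^e(Q^i)^{-1/2}\|$. The rate $\lambda_f$ is obtained in the same way from the matrices $A^i_{22}$. Hence

$$
\|J^{j_k}\Phi^0_{i_k}(\theta_k)\cdots J^{j_1}\Phi^0_{i_1}(\theta_1)\|\le C\gamma_{11}^{k-1}e^{-\lambda_s(\theta_1+\dots+\theta_k)},\qquad \rho_0(\tau)\le\gamma_{11}e^{-\lambda_s\tau}.\tag{4}
$$

## III. Preliminaries

We use the following known facts about nonempty bounded sets $\mathcal A\subset\mathbb R^{n\times n}$.

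- **(F1)** $\hat\rho$ is unchanged by taking closures and is continuous in the Hausdorff distance [8], [14].
- **(F2)** In a suitable basis, $\mathcal A$ is block triangular with irreducible diagonal blocks, and $\hat\rho(\mathcal A)$ is the largest joint spectral radius of these blocks. A compact irreducible set $\mathcal B$ has a Barabanov norm, that is, a norm $v$ with $\max_{B\in\mathcal B}v(Bx)=\hat\rho(\mathcal B)v(x)$ for all $x$ [8], [13], [14].
- **(F3)** If $\hat\rho(\mathcal A)=1$, then $\|\mathcal A^k\|\le Ck^{n-1}$ for $k\ge1$ [9, Lemma 5].
- **(F4)** There is $c_n$, depending only on $n$, such that $\|\mathcal A^n\|_v\le c_n\hat\rho(\mathcal A)\|\mathcal A\|_v^{n-1}$ for every norm $v$ [11, Theorem A].
- **(F5)** If $\hat\rho(\mathcal A)>1$, some finite product of elements of $\mathcal A$ has spectral radius greater than $1$ [13].

Let $-\alpha_i$ be the largest real part of an eigenvalue of $A^i_{22}$. Let $m_i$ be the size of the largest Jordan block among the eigenvalues with that real part. We number the modes by increasing $\alpha_i$, break ties by decreasing $m_i$, and write $\alpha=\alpha_1$. For $\beta>0$ and an integer $m\ge1$, define

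$$
\phi_{\beta,m}(u)=u^{m-1}e^{-\beta u},\qquad T_{\beta,m}=\frac\varepsilon\beta\Big(\ln\frac1\varepsilon+(m-2)\ln\ln\frac1\varepsilon\Big).
$$

We abbreviate $\phi_i=\phi_{\alpha_i,m_i}$ and $T_i=T_{\alpha_i,m_i}$. Then $T_1\ge\dots\ge T_{n_I}$, and $\|F_i(u)\|\le C\phi_i(u)$ for $u\ge1$. Direct substitution gives, uniformly for $K$ in bounded subsets of $\mathbb R$,

$$
\lim_{\varepsilon\to0}\frac{\phi_{\beta,m}(T_{\beta,m}/\varepsilon+K)}{T_{\beta,m}}=\beta^{2-m}e^{-\beta K}.\tag{5}
$$

We also put $\bar\theta=\frac2\alpha\varepsilon\ln\frac1\varepsilon$. Then $F_i(t/\varepsilon)=\mathcal O(\varepsilon)$ uniformly for $t\ge\bar\theta$.

The first proposition is the classical composite approximation [5].

**Proposition 1.** *There is $\mu>0$ such that, for all $i$ and all $t\ge0$,*
$$\|\Phi_i^\varepsilon(t)-\Phi^0_i(t)-F_i(t/\varepsilon)\|\le C\varepsilon e^{-\mu t}.$$

The second is an auxiliary estimate along an extremal sequence. Its proof adapts Morris's idea that such sequences carry an invariant splitting [12]. A related bound for a single matrix is [9, Proposition 2].

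**Proposition 2.** *Let $\mathcal A$ be compact with $\hat\rho(\mathcal A)=1$. There are nonzero $G_0,G_1,\dots\in\mathcal A$, uniformly bounded linear forms $\ell_k$ on $\mathbb R^{n\times n}$, and $\eta_0>0$ with the following property. If $\sup_k\|E_k\|\le\eta\le\eta_0$, then for all $N\ge1$,*
$$
\ln\|(G_{N-1}+E_{N-1})\cdots(G_0+E_0)\|\ge\sum_{k<N}\ell_k(E_k)-CN\eta^2-C .
$$

## IV. Stability analysis

**Lemma 3.** *System (2) is stable with dwell-time $\tau>0$ if and only if $\rho_\varepsilon(\tau)<1$.*

*Proof.* If $\rho_\varepsilon(\tau)<1$, then $X(t_k)$ decays geometrically, and the flows between events are bounded by Proposition 1. Suppose $\rho_\varepsilon(\tau)\ge1$. The set $\mathcal G_\varepsilon(\tau)\cup\{0\}$ is compact. By (F2), it contains a sequence whose partial products do not tend to zero. No factor of this sequence is zero, so it defines an admissible signal for which some solution does not converge to the origin. ∎

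The same argument shows that $\tau_0$ is the minimum dwell-time of the reduced model. The function $\rho_0$ is continuous, nonincreasing and tends to $0$. We distinguish three cases according to $\rho_0(0)$, which is at most $\gamma_{11}$ by (4).

### A. Case 1: $\rho_0(0)>1$

The theorem below also allows $\rho_0(0)=1$. In both situations $\rho_0(\tau_0)=1$. Let $r\ge1$ be such that

$$
\|\mathcal G_0(\tau_0)^k\|\le Ck^{r-1},\qquad k\ge1.\tag{6}
$$

One can always take $r=d$. Indeed, let $\pi\in\mathbb R^{d\times n}$ select the coordinates that are slow in some mode. Every $G\in\mathcal G_0(\tau_0)$ satisfies $G=G\pi^\top\pi$, so it suffices to apply (F3) to the $d\times d$ matrices $\pi G\pi^\top$. One can take $r=1$ when the reduced solutions at dwell-time $\tau_0$ are uniformly bounded, for instance when these matrices form an irreducible set.

We call the crossing *transversal* if $\rho_0(\tau_0+\delta)\le1-c\delta$ for all small $\delta>0$.

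**Theorem 4.** *Under Assumption 1, let $\rho_0(0)\ge1$ and let $r$ satisfy (6). There is $C$ such that the following hold.*

*(i) System (2) is stable with every dwell-time $\tau>\tau_0$ satisfying*
$$1-\rho_0(\tau)\ge C\big(\varepsilon+e^{-\alpha\tau/(2\varepsilon)}\big)^{1/r}.$$
*In particular, $\limsup_{\varepsilon\to0}\tau_\varepsilon\le\tau_0$.*

*(ii) If the crossing is transversal, and if $\tau_0>0$ or $r>1$, then*
$$\tau_0-C\varepsilon\le\tau_\varepsilon\le\tau_0+C\varepsilon^{1/r}.$$

This contains the first line of (1). If $\tau_0<\lambda_s^{-1}\ln\gamma_{11}$, part (i) improves it by a fixed amount. If the two numbers are equal, (4) gives transversality and $r=1$, and (ii) turns the bound into an equality.

Transversality is typical in the following sense.

**Proposition 5.** *Let $\rho_0(0)>0$ and replace every $J^j$ by $gJ^j$. For almost every $g>1/\rho_0(0)$, the crossing is transversal.*

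*Proof.* The scaling multiplies $\rho_0$ by $g$. The function $f(a)=\inf\{\tau\ge0:\rho_0(\tau)<a\}$ is monotone, so it has a finite derivative at almost every $a=1/g$. At such a point, $f(a-\delta)<f(a)+C\delta$ for small $\delta>0$. Hence $g\rho_0(f(a)+C\delta)<1-g\delta$. ∎

### B. Case 2: $\rho_0(0)=1$

By (4), the next assumption holds whenever $\gamma_{11}\le1$. It does not require quadratic Lyapunov functions.

**Assumption 2.** There is $\mu>0$ such that, for all $k$, all indices and all $\theta_1,\dots,\theta_k\ge0$,
$$\|J^{j_k}\Phi^0_{i_k}(\theta_k)\cdots J^{j_1}\Phi^0_{i_1}(\theta_1)\|\le Ce^{-\mu(\theta_1+\dots+\theta_k)}.$$

We measure the fast transients that leave the slow state and return to it by

$$
\psi(s)=\sup\ 2^k\,\|\Pi_{i'}H_k\cdots H_1J^j\Pi_i\| .
$$

The supremum is over $k\ge1$, over $i,i',j$, and over $H_1,\dots,H_k$ in the set $\mathcal H(s)$ of all matrices $J^jF_i(u)$ with $u\ge s$. Fix $\beta\ge\alpha$ and an integer $m\ge1$ such that

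$$
\psi(s)\le C\phi_{\beta,m}(s)\quad\text{for large }s.\tag{7}
$$

The choice $(\beta,m)=(\alpha_1,m_1)$ is always valid, because $\psi(s)\le C\|\mathcal H(s)\|$ once $\|\mathcal H(s)\|\le1/2$. A larger $\beta$ may be valid when the slowest transients do not return.

A *critical cycle* is a product $P=J^{j_q}\Pi_{i_q}\cdots J^{j_1}\Pi_{i_1}$ with spectral radius $1$. Let $P^\#$ equal $P^{-1}$ on the spectral subspace of the eigenvalues of modulus $1$, and zero on the complementary spectral subspace. Choose any positions $l$ in $\{2,\dots,q-1\}$, and obtain $P(u)$ by replacing $\Pi_{i_l}$ with $\Pi_{i_l}+F_{i_l}(u)$ at those positions. We call

$$h(u)=\operatorname{tr}\big(P^\#(P(u)-P)\big)$$

a *return function*. It is an explicit exponential polynomial.

**Theorem 6.** *Under Assumptions 1 and 2, let $\beta,m$ satisfy (7).*

*(i) One has $\tau_\varepsilon\le T_{\beta,m}+\mathcal O(\varepsilon)$. If $\psi\equiv0$, then $\tau_\varepsilon=\mathcal O(\varepsilon)$.*

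*(ii) If some return function satisfies $\limsup_{u\to\infty}h(u)/\phi_{\beta,m}(u)>0$, then*
$$\tau_\varepsilon=\frac\varepsilon\beta\Big(\ln\frac1\varepsilon+(m-2)\ln\ln\frac1\varepsilon\Big)+\mathcal O(\varepsilon).$$

We always have $\lambda_f\le\alpha_1$, and equality forces $m_1=1$. Part (i) therefore gives
$$\tau_\varepsilon\le\frac{\varepsilon}{\lambda_f}\Big(\ln\frac1\varepsilon-\ln\ln\frac1\varepsilon\Big)+\mathcal O(\varepsilon).$$
So the second line of (1) is never exact to the precision at which it is stated. Moreover, $\psi\equiv0$ if all $R^e_{12}$ vanish, a case treated in [1], and also if all $R^e_{21}$ vanish.

A transient can also be stabilizing, and then it does not constrain the dwell-time. We can decide which transients matter when the slow jumps are *isometric*. This means that all modes have the same slow dimension and that every $R^e_{11}$ is orthogonal after a linear change of $x$ in each mode. It includes reduced models without jumps. We use such coordinates in the rest of this subsection.

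For a transition $e$ entering mode $i$ and a transition $e'$ leaving it, define

$$
L_{e',e}(u)=(R_{11}^{e'})^{-1}R_{12}^{e'}\,e^{A_{22}^iu}\,R_{21}^e(R^e_{11})^{-1}.
$$

Let $\mathcal L_i$ be the set of limit points of $L_{e',e}(u)/\phi_i(u)$ as $u\to\infty$, over all such pairs. Let $\mathbb G_i$ be the closure of the set of products of the $R_{11}^e$ along paths from mode $1$ to mode $i$. For $0\le p\le n_I$, consider the compact set

$$
\mathcal M_p=\{g^{-1}A_0^ig:\ i\in\mathcal I,\ g\in\mathbb G_i\}\cup\{g^{-1}Lg:\ i\le p,\ L\in\mathcal L_i,\ g\in\mathbb G_i\}.
$$

Its maximal Lyapunov exponent under arbitrary switching is

$$
\Lambda_p=\ln\hat\rho\big(\{e^{s_qM_q}\cdots e^{s_1M_1}:\ q\ge1,\ M_l\in\mathcal M_p,\ s_l>0,\ s_1+\dots+s_q=1\}\big).
$$

Thus $\Lambda_0\le\dots\le\Lambda_{n_I}$, and $\Lambda_0$ depends only on the reduced model. Set $T_{n_I+1}=0$.

**Theorem 7.** *Under Assumption 1, let the slow jumps be isometric.*

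*(i) If $\Lambda_p<0$, then $\tau_\varepsilon\le T_{p+1}+C\varepsilon$.*

*(ii) If $p\ge1$ and $\Lambda_p>0$, then $\tau_\varepsilon\ge T_p-C\varepsilon$.*

*Consequently, if $\Lambda_0<0$ and no $\Lambda_p$ is zero, exactly one of two alternatives holds. Either $\Lambda_{n_I}<0$ and $\tau_\varepsilon=\mathcal O(\varepsilon)$, or $\tau_\varepsilon=T_p+\mathcal O(\varepsilon)$ for the first $p$ with $\Lambda_p>0$.*

### C. Case 3: $\rho_0(0)<1$

Slow intervals can alternate with bursts of events on the fast time-scale, as in the auxiliary systems of [2]. We therefore define

$$
\mathcal K(s)=\mathcal G_0(0)\cup\{J^j(\Pi_i+F_i(u)):\ i\in\mathcal I,\ j\in\mathcal J,\ u\ge s\},\qquad \kappa(s)=\hat\rho(\mathcal K(s)).
$$

The function $\kappa$ is nonincreasing and tends to $\rho_0(0)<1$ by (F1). Hence $s_-=\inf\{s\ge0:\kappa(s)\le1\}$ and $s_+=\inf\{s\ge0:\kappa(s)<1\}$ are finite.

**Theorem 8.** *Under Assumption 1, let $\rho_0(0)<1$. Then*
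$$s_-\le\liminf_{\varepsilon\to0}\frac{\tau_\varepsilon}\varepsilon\le\limsup_{\varepsilon\to0}\frac{\tau_\varepsilon}\varepsilon\le s_+ .$$
*If $\kappa(0)<1$, then $\tau_\varepsilon=0$ for small $\varepsilon$.*

We have $s_-=s_+$ unless $\kappa=1$ on an interval. A monotone function has at most countably many values taken on intervals. So when the jumps are scaled by $g$ with $g\rho_0(0)<1$, the limit exists and equals $s_+$ for all but countably many $g$.

**Table I. Summary of the main results.**

| $\rho_0(0)$ | Further hypotheses | Minimum dwell-time |
|---|---|---|
| $>1$ | transversal crossing | $\tau_0-C\varepsilon\le\tau_\varepsilon\le\tau_0+C\varepsilon^{1/d}$ |
| $>1$ | transversal crossing, $r=1$ | $\tau_\varepsilon=\tau_0+\mathcal O(\varepsilon)$ |
| $=1$ | Assumption 2, (7) | $\tau_\varepsilon\le T_{\beta,m}+\mathcal O(\varepsilon)$ |
| $=1$ | Assumption 2, (7), sign condition | $\tau_\varepsilon=T_{\beta,m}+\mathcal O(\varepsilon)$ |
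| $=1$ | isometric, $\Lambda_{p-1}<0<\Lambda_p$ | $\tau_\varepsilon=T_p+\mathcal O(\varepsilon)$ |
| $=1$ | isometric, $\Lambda_{n_I}<0$ | $\tau_\varepsilon=\mathcal O(\varepsilon)$ |
| $<1$ | $s_-=s_+$ | $\tau_\varepsilon=s_+\varepsilon+o(\varepsilon)$ |

## V. Illustration on systems with scalar fast dynamics

### A. Optimality of the exponents

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Let $Se_1=0$ and $Se_k=e_{k-1}$ for $k\ge2$. For $g\ge1$, consider

$$
\dot x=-x+ze_d,\qquad\varepsilon\dot z=-z,\qquad x^+=g(I+S)x,\qquad z^+=gx_1 .
$$

Here $\rho_0(\tau)=ge^{-\tau}$, so $\tau_0=\ln g$ and the crossing is transversal. The flow satisfies $x(t)=e^{-t}(x(0)+\eta z(0)e_d)$ with $\eta=\frac{\varepsilon}{1-\varepsilon}(1-e^{t-t/\varepsilon})$. Hence, entrywise,

$$
J\Phi^\varepsilon(t)\ge ge^{-t}\begin{pmatrix}I+S&\eta e_d\\e_1^\top&0\end{pmatrix}\ge0 .
$$

The block matrix has characteristic equation $\lambda(\lambda-1)^d=\eta$, so it has an eigenvalue $\lambda\ge1+(\eta/2)^{1/d}$. Suppose $g>1$ or $d\ge2$, and take $t=\tau_0+\frac14\varepsilon^{1/d}$. Then $\eta\sim\varepsilon$, and events of period $t$ destabilize the system. Together with Theorem 4, this gives

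$$\tau_\varepsilon-\tau_0\asymp\varepsilon^{1/d}.$$

Thus one cannot simply replace $\lambda_s^{-1}\ln\gamma_{11}$ by $\tau_0$ in (1). The case $g=1$, $d\ge2$ also shows that Assumption 2 cannot be weakened to $\tau_0=0$ in Theorem 6.

Now take $d=1$ and $g>1$, and change the last jump equation to $z^+=-gx$. After the first event, $z=-x$ at every event time. An interval of length $t$ then multiplies the state by $ge^{-t}(1-\eta)$, which is positive and decreasing in $t$ for $\varepsilon<1/2$. Hence $\tau_\varepsilon=\tau_0-\varepsilon+\mathcal O(\varepsilon^2)$, and the lower bound in Theorem 4 is also of optimal order.

### B. Dependence on signs and on arithmetic

Take $\dot x=-x$ and $\varepsilon\dot z=-z$, with scalar $x$ and $J=\left(\begin{smallmatrix}1&b\\c&f\end{smallmatrix}\right)$, where $b,c,f$ are real parameters. Then $\Lambda_0=-1$ and $\Lambda_1=\max(-1,bc)$. Theorem 7 gives $\tau_\varepsilon=\varepsilon(\ln\frac1\varepsilon-\ln\ln\frac1\varepsilon)+\mathcal O(\varepsilon)$ if $bc>0$, and $\tau_\varepsilon=\mathcal O(\varepsilon)$ if $bc<0$. The bound (1) does not distinguish these two cases.

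Assumption 2 alone does not imply an asymptotic law. Keep the same flow with $x\in\mathbb R^2$, let $O_\vartheta$ be the rotation by $\vartheta$, and use the two jumps

$$
J^1(x,z)=(O_\vartheta(x+ze_2),\,0),\qquad J^2(x,z)=(x_1e_2,\,x_1).
$$

One can take $\gamma_{11}=\lambda_s=\lambda_f=1$ for every $\vartheta$.

**Proposition 9.** *For this system, let $q_\varepsilon=\tau_\varepsilon/(\varepsilon\ln\frac1\varepsilon)$. If $\vartheta/\pi$ is rational, then $q_\varepsilon$ tends to $1$ or $0$ according as its reduced denominator is even or odd. If $\vartheta/\pi$ is badly approximable, then $q_\varepsilon\to2/3$. For a residual set of $\vartheta$, $\liminf q_\varepsilon=0$ and $\limsup q_\varepsilon=1$.*

### C. A numerical example

The second example of [1] has two modes that exchange the slow and the fast variable. Its data are $A_0^1=-1.75$ and $A_0^2=-1.1$, with slow jump gains $-1.5$ and $-1.6$ at the switches. The gain is $1$ at an event without a switch. The reduced state is scalar, so $\rho_0$ is the largest geometric mean along a cycle:

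$$\rho_0(\tau)=\max\{e^{-1.1\tau},\ \sqrt{2.4}\,e^{-1.425\tau}\}.$$

The crossing is transversal. At $\tau_0$ all cycle gains have modulus at most $1$, so $r=1$. Theorem 4 gives $\tau_\varepsilon=\tau_0+\mathcal O(\varepsilon)$ with $\tau_0=\ln(2.4)/2.85\approx0.307$. The constant term of the bound in [1] is about $0.398$.

## VI. Conclusion

Under the hypotheses listed in Table I, each of the three upper bounds in (1) has been replaced by a two-sided estimate of the minimum dwell-time. Some degenerate situations are not settled. These include non-transversal crossings, where we give only a sufficient condition, and the marginal cases $\Lambda_p=0$ and $s_-<s_+$. For non-isometric slow jumps without the sign condition, Proposition 9 shows that a leading coefficient need not exist.

## Appendix

*Proof of Proposition 1.* We drop the index $i$. Choose $\mu>0$ such that $\|e^{A_0t}\|$ and $\|e^{A_{22}t}\|$ are at most $Ce^{-2\mu t}$. Take a solution of (3) with $|x(0)|,|y(0)|\le1$. On a finite interval $[0,T]$, let

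$$a=\sup e^{\mu t}|x(t)-e^{A_0t}x(0)|,\qquad b=\sup e^{\mu t}|y(t)-e^{A_{22}t/\varepsilon}y(0)|.$$

We have $\int_0^\infty e^{\mu t}\|e^{A_0t}\|dt\le C$ and $\int_0^\infty e^{\mu t}\|e^{A_{22}t/\varepsilon}\|dt\le C\varepsilon$. Variation of constants therefore gives $a\le C(\varepsilon+b)$ and $b\le C\varepsilon(1+a+b)$. For small $\varepsilon$, it follows that $a+b\le C\varepsilon$, independently of $T$. ∎

*Proof of Proposition 2.*

*Step 1: exterior powers.* Let $p$ be the largest integer with $\hat\rho(\wedge^p\mathcal A)=1$. For any matrix $G$, the singular values give $\|\wedge^2(\wedge^pG)\|=\|\wedge^{p-1}G\|\,\|\wedge^{p+1}G\|$, where $\wedge^0G=1$ and $\wedge^{n+1}G=0$. Since $\hat\rho(\wedge^{p-1}\mathcal A)\le1$ and $\hat\rho(\wedge^{p+1}\mathcal A)<1$, there is $q\in(0,1)$ with

$$
\|\wedge^2Q\|\le Cq^k\quad\text{for all }Q\in(\wedge^p\mathcal A)^k.\tag{8}
$$

*Step 2: an extremal sequence.* Triangularize $\wedge^p\mathcal A$ as in (F2), and pick a diagonal block $b$ with joint spectral radius $1$. Its Barabanov norm yields a sequence $G_k\in\mathcal A$ and a nonzero trajectory of constant norm in that block. Put $\Gamma_k=\wedge^pG_k$ and $Q_{l,k}=\Gamma_{l-1}\cdots\Gamma_k$. The block $Q^b_{l,k}$ then has Barabanov operator norm $1$ for all $l\ge k$.

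For any other diagonal block $b'$, the matrix $Q^b_{l,k}\otimes Q^{b'}_{l,k}$ is a diagonal block of $\wedge^2Q_{l,k}$. By (8), $\|Q^{b'}_{l,k}\|\le Cq^{l-k}$. Expand each block of $Q_{l,k}$ as a sum over monotone paths of block indices. Such a path stays in block $b$ during at most one time interval. The sums over its durations in the other blocks converge geometrically. Thus $c\le\|Q_{l,k}\|\le C$ for all $l\ge k$.

*Step 3: a splitting.* For each $N$, take unit vectors $u,w$ with $u^\top Q_{N,0}w=\|Q_{N,0}\|$. The vectors $Q_{k,0}w$ and the rows $u^\top Q_{N,k}/\|Q_{N,0}\|$, $k\le N$, are uniformly bounded. A diagonal extraction gives bounded sequences $x_k,f_k$ with

$$x_{k+1}=\Gamma_kx_k,\qquad f_k=f_{k+1}\Gamma_k,\qquad f_kx_k=1.$$

If $y\in\ker f_k$, then $Q_{l,k}y\in\ker f_l$. The distance from $x_l$ to $\ker f_l$ is $1/|f_l|$, so (8) gives

$$|Q_{l,k}y|\le|f_l|\,|x_l\wedge Q_{l,k}y|\le Cq^{l-k}|y|.$$

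The norms $|y|_k=\sup_{l\ge k}q^{k-l}|Q_{l,k}y|$ on $\ker f_k$ are therefore uniformly equivalent to $|y|$. They satisfy $|\Gamma_ky|_{k+1}\le q|y|_k$.

*Step 4: perturbation.* Write $\wedge^p(G_k+E_k)=\Gamma_k+\Delta_k$. Then $\Delta_k=\mathcal D_k(E_k)+\mathcal O(\eta^2)$, with uniformly bounded linear maps $\mathcal D_k$. Let $\xi_0=x_0$ and $\xi_{k+1}=(\Gamma_k+\Delta_k)\xi_k$. Decompose $\xi_k=a_kx_k+y_k$ with $y_k\in\ker f_k$. Then

$$
a_{k+1}=a_k+f_{k+1}\Delta_k\xi_k,\qquad y_{k+1}=\Gamma_ky_k+(I-x_{k+1}f_{k+1})\Delta_k\xi_k .
$$

Suppose $a_k>0$ and $|y_k|_k\le K\eta a_k$, with $K\eta\le1$. Then $a_{k+1}\ge(1-C_1\eta)a_k$ and $|y_{k+1}|_{k+1}\le(qK+C_1)\eta a_k$, where $C_1$ does not depend on $K$. For $K=2C_1/(1-q)$ and small $\eta$, the supposition thus holds for all $k$ by induction. Consequently,

$$\ln(a_{k+1}/a_k)=f_{k+1}\mathcal D_k(E_k)x_k+\mathcal O(\eta^2).$$

Finally, $a_0=1$ and $a_N\le C\|(G_{N-1}+E_{N-1})\cdots(G_0+E_0)\|^p$. The claim follows with $\ell_k(E)=p^{-1}f_{k+1}\mathcal D_k(E)x_k$. ∎

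*Proof of Theorem 4.* (i) Put $\mathcal A=\mathcal G_0(\tau)$, $\delta=1-\rho_0(\tau)\in(0,1]$ and $\omega=\varepsilon+e^{-\alpha\tau/(2\varepsilon)}$. Fix $K\ge1$ with $c_ne^{n-1-K}\le1/2$, and let $N=\lceil K/\delta\rceil$. Define

$$v(X)=\sup_{k\ge0}\ \sup_{G\in\mathcal A^k}e^{-k/N}|GX|.$$

Since $\mathcal A\subset\mathcal G_0(\tau_0)$, (6) gives $|X|\le v(X)\le CN^{r-1}|X|$, with $C$ independent of $\tau$. Moreover, $\|\mathcal A\|_v\le e^{1/N}$ and $\hat\rho(\mathcal A^N)=(1-\delta)^N\le e^{-K}$. Applying (F4) to $\mathcal A^N$ gives $\|\mathcal A^{nN}\|_v\le1/2$.

By Proposition 1, each element of $\mathcal G_\varepsilon(\tau)$ is within $\eta=C\omega N^{r-1}$ of $\mathcal A$ in the norm $\|\cdot\|_v$. Expanding the products, we obtain

$$
\|\mathcal G_\varepsilon(\tau)^{nN}\|_v\le\tfrac12+(e^{1/N}+\eta)^{nN}-e^n\le\tfrac12+e^n(e^{nN\eta}-1).
$$

This is less than $1$ when $\omega N^r$ is below a fixed constant. As $N\le2K/\delta$, it suffices that $\delta\ge C\omega^{1/r}$. Lemma 3 gives stability.

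(ii) For the upper bound, take $\tau=\tau_0+K\varepsilon^{1/r}$ with $K$ large. Since $\tau_0>0$ or $r>1$, we have $\omega\le2\varepsilon$, and (i) applies by transversality.

For the lower bound we may assume $\tau_0>0$. Apply Proposition 2 to $\mathcal G_0(\tau_0)\cup\{0\}$. Write $G_k=J^{j_k}\Phi^0_{i_k}(\theta_k)$ with $\theta_k\ge\tau_0$, and set

$$B_k=J^{j_k}\frac{d\Phi^0_{i_k}}{dt}(\theta_k),\qquad b=\limsup_{N\to\infty}\frac1N\sum_{k<N}\ell_k(B_k).$$

Lengthening every interval by $\delta$ changes $G_k$ by $\delta B_k+\mathcal O(\delta^2)$, uniformly in $k$. Hence

$$-c\delta\ge\ln\rho_0(\tau_0+\delta)\ge b\delta-C\delta^2,$$

and so $b\le-c$.

Now shorten every interval by $\delta=K\varepsilon$ and use the true flows. By Proposition 1, this changes $G_k$ by $-\delta B_k+\mathcal O(\delta^2+\varepsilon)$. Proposition 2 gives

$$\ln\rho_\varepsilon(\tau_0-K\varepsilon)\ge cK\varepsilon-C(\varepsilon+K^2\varepsilon^2).$$

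For a large fixed $K$ and small $\varepsilon$, the right side is positive. Thus $\tau_\varepsilon\ge\tau_0-K\varepsilon$. ∎

*Proof of Theorem 6.* (i) For $\xi$ in the range of $\Pi_i$, let $v_i(\xi)$ be the supremum of $|\xi|$ and of all the numbers

$$e^{\mu(\theta_1+\dots+\theta_k)}\,|\Pi_{i'}J^{j_k}\Phi^0_{i_k}(\theta_k)\cdots J^{j_1}\Phi^0_{i_1}(\theta_1)\xi|,\qquad k\ge1,\ i_1=i .$$

By Assumption 2, $v_i$ is a norm with $|\xi|\le v_i(\xi)\le C|\xi|$. By construction, $v_{i'}(\Pi_{i'}J^j\Phi^0_i(t)\xi)\le e^{-\mu t}v_i(\xi)$.

Let $\tau=\varepsilon s$ be such that $\|\mathcal H(s)\|\le1/2$ and $\lambda:=e^{-\mu\tau/2}\ge3/4$. We first omit the error term of Proposition 1 and study

$$X_{k+1}=(G_k+H_k)X_k,\qquad G_k=J^{j_k}\Phi^0_{i_k}(\theta_k),\qquad H_k=J^{j_k}F_{i_k}(\theta_k/\varepsilon),\qquad\theta_k\ge\tau .$$

With $\xi_k=\Pi_{i_k}X_k$, we have

$$
X_k=H_{k-1}\cdots H_0X_0+\sum_{l=0}^{k-1}H_{k-1}\cdots H_{l+1}G_l\xi_l .\tag{9}
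$$

Apply $\Pi_{i_k}$ and use $G_l=J^{j_l}\Pi_{i_l}\Phi^0_{i_l}(\theta_l)$. The numbers $w_k=v_{i_k}(\xi_k)$ satisfy

$$
w_k\le\lambda^2w_{k-1}+C\psi(s)\sum_{l\le k-2}2^{l-k}w_l+C2^{-k}|X_0| .
$$

With $W_k=\max_{l\le k}\lambda^{-l}w_l$, this gives

$$\lambda^{-k}w_k\le(\lambda+C_2\psi(s))W_{k-1}+C(2/3)^k|X_0|.$$

If $C_2\psi(s)\le1-\lambda$, then $W_k\le W_{k-1}+C(2/3)^k|X_0|$, so $W_k\le C|X_0|$. By (9), $|X_k|\le C\lambda^k|X_0|$, with $C$ independent of $\varepsilon$ and $\tau$.

Consider the norm $X_0\mapsto\sup\lambda^{-k}|X_k|$, where the supremum is over $k\ge0$ and over all signals. It is uniformly equivalent to $|X_0|$, and each $G_k+H_k$ has operator norm at most $\lambda$ in it. Restoring the error term gives $\rho_\varepsilon(\tau)\le\lambda+C\varepsilon$. Since $1-\lambda\ge\mu\tau/4$, the system is stable as soon as

$$\psi(\tau/\varepsilon)+\varepsilon\le c\tau .$$

By (5) and (7), all these requirements hold for $\tau=T_{\beta,m}+K\varepsilon$ with $K$ large. If $\psi\equiv0$, they hold for $\tau=K\varepsilon$.

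(ii) Each term in the expansion of $P(u)-P$ contains a run of factors $J^jF_i(u)$ enclosed between two factors of the form $J^j\Pi_i$. Hence $\|P(u)-P\|\le C\psi(u)\le C\phi_{\beta,m}(u)$.

The exponential polynomial $h$ is thus $\mathcal O(\phi_{\beta,m})$. A nonzero trigonometric polynomial does not tend to zero, so $h$ has no term of larger order than $\phi_{\beta,m}$. Therefore $h/\phi_{\beta,m}=f+o(1)$ for a real trigonometric polynomial $f$, which takes a positive value by hypothesis. By almost periodicity, there is $\ell>0$ such that every sufficiently remote interval of length $\ell$ contains a point $u$ with $h(u)\ge c\phi_{\beta,m}(u)$.

Choose such a $u$ in $[T_{\beta,m}/\varepsilon-K,\ T_{\beta,m}/\varepsilon-K+\ell]$. Run the cycle periodically, with intervals of length $\varepsilon u$ at the chosen positions and $\bar\theta$ elsewhere. As $\beta\ge\alpha$, all intervals lie between $T_{\beta,m}-K\varepsilon$ and $\bar\theta$. By Proposition 1, the matrix over one period is $Z=P(u)+\mathcal O(\bar\theta)$.

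Let $\chi$ be a branch of the logarithm near each eigenvalue of $P$ of modulus $1$, and zero near the other eigenvalues. The map $Z\mapsto\operatorname{tr}\chi(Z)$ is analytic near $P$, with differential $E\mapsto\operatorname{tr}(P^\#E)$. Its real part vanishes at $P$. Writing $\varphi=\phi_{\beta,m}(u)$, we obtain

$$\operatorname{Re}\operatorname{tr}\chi(Z)\ge c\varphi-C\bar\theta-C\varphi^2 .$$

By (5), $\varphi\to0$ and $\varphi\ge ce^{\beta K}\bar\theta$. The right side is therefore positive for large fixed $K$ and small $\varepsilon$. The left side is a sum of logarithms of moduli of eigenvalues of $Z$, so $Z$ has spectral radius greater than $1$. Thus $\tau_\varepsilon\ge T_{\beta,m}-K\varepsilon$. ∎

*Proof of Theorem 7.* Consider a signal with modes $i_k$, intervals $\theta_k=\varepsilon u_k\ge\varepsilon$ and exit transitions $e_k$. Let $e_{-1}$ be any transition entering $i_0$. Choose $g_0\in\mathbb G_{i_0}$ and define the frames $g_{k+1}=R_{11}^{e_k}g_k\in\mathbb G_{i_{k+1}}$. With $(x_k,y_k)$ the state at time $t_k$, set

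$$
\zeta_k=g_k^{-1}x_k,\qquad \xi_k=y_k-R_{21}^{e_{k-1}}(R_{11}^{e_{k-1}})^{-1}x_k,\qquad\varphi_k=\phi_{i_k}(u_k).
$$

Then $|\zeta_k|+|\xi_k|\asymp|X(t_k)|$. Substituting Proposition 1 into the jump equations gives

$$
\begin{aligned}
|\zeta_{k+1}-Z_k\zeta_k|&\le C\varepsilon|\zeta_k|+C(\varphi_k+\varepsilon)|\xi_k|,\\
|\xi_{k+1}|&\le C(\varphi_k+\varepsilon)(|\zeta_k|+|\xi_k|),
\end{aligned}\tag{10}
$$

where $Z_k=g_k^{-1}\big(e^{A_0^{i_k}\theta_k}+L_{e_k,e_{k-1}}(u_k)\big)g_k$.

(i) Fix $0<\mu<-\Lambda_p$. The formula $v(x)=\sup e^{\mu(s_1+\dots+s_q)}|e^{s_qM_q}\cdots e^{s_1M_1}x|$, with $M_l\in\mathcal M_p$ and $s_l\ge0$, defines a norm. It satisfies $\|e^{tM}\|_v\le e^{-\mu t}$ for $M\in\mathcal M_p$ and $t\ge0$.

Let $\theta_k\ge\tau=T_{p+1}+K\varepsilon$, and put $\hat\theta_k=\min(\theta_k,1)$. Since $u_k\ge K$, the numbers $\varphi_k$ are uniformly small when $K$ is large. We claim that, for large $K$,

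$$
\|Z_k\|_v\le1-c(\hat\theta_k+\varphi_k),\tag{11}
$$

with $c$ independent of $K$.

If $i_k>p$, then $\|Z_k\|_v\le e^{-\mu\theta_k}+C\varphi_k$. By (5), $\varphi_k\le Ce^{-\alpha K}\hat\theta_k$, and (11) follows.

If $i_k\le p$, there is $L\in\mathcal L_{i_k}$ with $\|L_{e_k,e_{k-1}}(u_k)-\varphi_kL\|\le o_K\varphi_k$, where $o_K\to0$ as $K\to\infty$. Since $\|I-e^{A_0^{i_k}\theta_k}\|\le C\hat\theta_k$,

$$\|Z_k-g_k^{-1}e^{A^{i_k}_0\theta_k}e^{\varphi_kL}g_k\|\le C\varphi_k(\hat\theta_k+\varphi_k+o_K).$$

The matrix subtracted here has $v$-norm at most $e^{-\mu(\theta_k+\varphi_k)}$, which again gives (11).

Let $V_k=v(\zeta_k)+a|\xi_k|$ with $0<a\le1$. By (10) and (11),

$$
V_{k+1}\le\big(1-c\hat\theta_k-(c-Ca)\varphi_k+C\varepsilon\big)v(\zeta_k)+C(\varphi_k+\varepsilon)|\xi_k| .
$$

Choose $a\le c/C$, then $K$ large, then $\varepsilon$ small. We obtain $V_{k+1}\le(1-c\tau/2)V_k$, so the system is stable with dwell-time $\tau$.

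(ii) By (F5), some product $W=e^{s_qM_q}\cdots e^{s_1M_1}$, with $M_l\in\mathcal M_p$ and $s_l>0$, has spectral radius greater than $1$. We build a periodic signal that reproduces $W$. Fix a small $\delta>0$. The constants in the $\mathcal O(\cdot)$ terms below are independent of $\delta$.

*Steering the frame.* Every path of transitions extends to a closed path, and suitable powers of an orthogonal matrix tend to $I$. Hence the inverse of a product along a path from $i$ to $i'$ is a limit of products along paths from $i'$ to $i$. By compactness, there is an integer $b=b(\delta)$ with the following property. From any mode and frame, a path of at most $b$ transitions reaches any mode $i$ with a frame within $\delta$ of any given $g\in\mathbb G_i$. The first and last transitions of the path can be prescribed. We give the intermediate intervals of such a path the length $\bar\theta$. On these intervals, $\varphi_k=\mathcal O(\varepsilon)$ and $Z_k=I+\mathcal O(\bar\theta)$.

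*Factors with $M_l=g^{-1}A^i_0g$.* Steer to $(i,g)$ and stay for time $s_l$. On that interval, $Z_k=e^{s_lM_l}+\mathcal O(\delta+\varepsilon)$.

*Factors with $M_l=g^{-1}Lg$, where $L\in\mathcal L_i$ and $i\le p$.* Let $L$ be a limit point of $L_{e',e}/\phi_i$. This function is a matrix trigonometric polynomial plus $o(1)$. So there is $\ell=\ell(\delta)$ such that, for every fixed $K$ and small $\varepsilon$, some

$$u\in[T_i/\varepsilon-K,\ T_i/\varepsilon-K+\ell]$$

satisfies $\|L_{e',e}(u)-\varphi L\|\le\delta\varphi$, where $\varphi=\phi_i(u)$. By (5), $\varphi\to0$, and we can fix $K$ so large that $b\bar\theta\le\delta\varphi$ for each of the finitely many factors.

Repeat the following block $\lceil s_l/\varphi\rceil$ times: steer to $(i,g)$, entering by $e$, stay for time $\varepsilon u$, and leave by $e'$. The product of the $Z_k$ over one block is $I+\varphi M_l+\mathcal O(\delta\varphi)$. Over all the blocks it is $e^{s_lM_l}+\mathcal O(\delta+\varphi)$.

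*Closing the cycle.* Start in mode $1$ with $g_0=I$ and an interval of length $\bar\theta$. Realize the $q$ factors in order, steer back to $(1,I)$, and repeat periodically. Take $e_{-1}$ to be the last transition of the period. All intervals are at least $T_p-K\varepsilon$.

Over one period, $\sum_k(\|Z_k-I\|+\varphi_k)=\mathcal O(1)$ and $\max_k\varphi_k\to0$. Also, $\varepsilon$ times the number of intervals is $\mathcal O(\delta)$. For initial data of norm $1$, (10) and the discrete Gronwall inequality give $|\zeta_k|+|\xi_k|\le C$. The second line of (10) then gives $\xi_k=o(1)$, uniformly for $k\ge1$. The errors in the first line therefore add up to $\mathcal O(\delta)+o(1)$.

In the variables $(x,\xi)$, the matrix over one period is thus $\operatorname{diag}(W,0)+\mathcal O(\delta)+o(1)$. Its spectral radius exceeds $1$ when $\delta$, and then $\varepsilon$, are small. Hence $\tau_\varepsilon\ge T_p-K\varepsilon$. ∎

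*Proof of Theorem 8.* Fix $s\ge0$, so that $\varepsilon s\le\bar\theta$ for small $\varepsilon$. By Proposition 1,

$$
\Phi_i^\varepsilon(t)=\Pi_i+F_i(t/\varepsilon)+\mathcal O(\bar\theta)\quad(t\le\bar\theta),\qquad\Phi^\varepsilon_i(t)=\Phi^0_i(t)+\mathcal O(\varepsilon)\quad(t\ge\bar\theta).
$$

These relations match each element of $\mathcal G_\varepsilon(\varepsilon s)$ with an element of $\mathcal K(s)$. The unmatched elements of $\mathcal K(s)$ are $J^j\Phi^0_i(t)$ with $t<\bar\theta$ and $J^j(\Pi_i+F_i(u))$ with $\varepsilon u>\bar\theta$. Both are within $\mathcal O(\bar\theta)$ of $J^j\Pi_i$, hence of $J^j\Phi^\varepsilon_i(\bar\theta)$.

The Hausdorff distance between the two sets therefore tends to zero. By (F1), $\rho_\varepsilon(\varepsilon s)\to\kappa(s)$. For small $\varepsilon$, Lemma 3 gives stability with dwell-time $\varepsilon s$ if $s>s_+$, and instability if $0<s<s_-$. The last assertion follows by taking $s=0$. ∎
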